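# Matrix Recovery via Symmetric Unit-Modulus Rank-One Measurements with Minimal Diagonal Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric rank-one measurement with a unit-modulus vector sees the diagonal of a matrix only through its trace. Zhou and Zhang recently proved that $O(nr)$ such measurements stably determine an $n\times n$ matrix of rank $r$, provided that all $n$ diagonal entries are also observed. We determine how much of this side information is needed. Our main theorem shows that a new convex program recovers the off-diagonal part and the trace from the $O(nr)$ measurements alone. It needs no incoherence assumption and allows an arbitrary diagonal matrix to be added to the target. To recover the diagonal of every rank-$r$ matrix as well, exactly $\min\{2r,n\}-1$ further linear measurements are necessary and sufficient. Stable recovery takes order $r\log(en/r)$ of them, and none at all below the optimal coherence threshold $1/2$. We also quantify the role of $c_u=|\mathbb E u^2|$. The convex program uses $O(nr/(1-c_u))$ measurements and has optimal noise amplification. Uniqueness already holds with order $nr+(r+\log n)/(1-c_u)$ measurements, which is optimal in all three parameters.

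## 1 Introduction

### 1.1 Problem Setup

Phase retrieval, covariance sketching and quantum tomography all ask for a low-rank matrix given some values of its quadratic form. We observe

$$y=\mathcal A(X)+z\in\mathbb C^m,\qquad [\mathcal A(X)]_j=u_j^HXu_j,\qquad \|z\|_1\le\varepsilon_1, \tag{1}$$

where $X\in\mathbb C^{n\times n}$ and $n\ge2$. The entries of the vectors $u_j$ are i.i.d., with

$$\mathbb E[u_{j,p}]=0,\qquad |u_{j,p}|=1,\qquad c_u:=|\mathbb E[u_{j,p}^2]|. \tag{2}$$

We may also take $m_d\ge0$ linear measurements of the diagonal,

$$y_d=\Phi\operatorname{diag}(X)+z_d,\qquad \Phi\in\mathbb C^{m_d\times n},\qquad \|z_d\|_2\le\varepsilon_2. \tag{3}$$

We treat two regimes together, each described by a target space $\mathcal M$ and a number $\gamma\in(0,1]$:

- **(i)** $c_u<1$, $\mathcal M=\mathbb C^{n\times n}$ and $\gamma=1-c_u$.
- **(ii)** $c_u\in[0,1]$, $\mathcal M=\mathbb S_C^n=\{X:X=X^T\}$ and $\gamma=1$.

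We write $M_o$ for $M$ with its diagonal set to zero, and $\operatorname{Diag}(d)$ for the diagonal matrix with diagonal $d$. The distances to low rank and to low rank plus diagonal are

$$\tau_r(X)=\min_{\operatorname{rank}L\le r}\|X-L\|_*,\qquad \rho_r(X)=\inf_d\tau_r(X-\operatorname{Diag}(d))\le\tau_r(X).$$

The letters $C,c,C_0,c_0,\dots$ denote positive absolute constants. In particular, they do not depend on the law in (2).

### 1.2 Motivation

Unit-modulus vectors are what an array of phase shifters or a phase mask can produce. Such a device cannot measure an individual diagonal entry, so the observations (3) require a second mechanism. It is therefore natural to minimize $m_d$ separately from $m$, and to ask what survives when $m_d=0$.

### 1.3 Related Work

The closest result is the following.

**Theorem 1.1** ([Zhou and Zhang, 2026, Theorems 3.1 and 3.2]). *Fix the law in (2) and take $\Phi=I_n$. If $m\gtrsim nr$, then with high probability nuclear norm minimization satisfies, for all $X\in\mathcal M$,*

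$$\|\hat X-X\|_F\lesssim\frac{\tau_r(X)}{\sqrt r}+\frac{\varepsilon_1}{m}+\varepsilon_2. \tag{4}$$

That paper lists the need for the diagonal as a limitation. In regime (i), its constants also depend on $c_u$. Tracing its proofs gives a sample size of order $nr\gamma^{-6}\log(2/\gamma)$ and a noise term of order $\gamma^{-3/2}\varepsilon_1/m$.

The rank-$r$ guarantees of Chen et al. [2015] and Huang and Li [2026] use no diagonal information. They assume $\mathbb E|u_{j,p}|^4>1$ at unit variance, which excludes (2). Krahmer and Liu [2018] and Krahmer and Stöger [2020] allow (2), but only for $X=xx^H$ with a flat vector $x$. The latter work assumes $\|x\|_\infty\le\|x\|_2/81$, and McRae [2026] gives a nonconvex counterpart. Both Krahmer and Stöger and Huang and Li leave the optimal dependence on the moments open.

Saunderson et al. [2012] proved that trace minimization recovers a positive semidefinite matrix of coherence below $1/2$ from all of its off-diagonal entries, observed exactly. Compressive methods for low-rank plus sparse matrices [Wright et al., 2013, Tanner and Vary, 2020] assume incoherence and use other measurement models.

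### 1.4 Our Contributions

- **Recovery off the diagonal with no side information.** Theorem 3.1 proves (4) for the off-diagonal part of every matrix with $m_d=0$, and replaces $\tau_r$ by the smaller quantity $\rho_r$.
- **The cost of the diagonal.** Theorems 3.2–3.4 determine how many diagonal measurements are needed for the whole matrix.
- **The dependence on $c_u$.** We obtain the best possible powers of $\gamma$ in the sample size, failure exponent and noise term of the convex program. We also find the optimal order of $m$ for uniqueness.

| | Zhou and Zhang | This paper |
|---|---|---|
| $m_d$, off-diagonal part | $n$ | $0$ |
| $m_d$, exact recovery | $n$ | $\min\{2r,n\}-1$ |
| $m_d$, stable recovery | $n$ | $O(r\log(en/r))$ |
| $m_d$, coherence below $1/2$ | $n$ | $0$ |
| order of $m$, convex recovery | $nr\gamma^{-6}\log(2/\gamma)$ | $nr/\gamma$ |
| order of $m$, uniqueness | as above | $nr+(r+\log n)/\gamma$ |
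| order of the noise term | $\gamma^{-3/2}\varepsilon_1/m$ | $\gamma^{-1}\varepsilon_1/m$ |

Section 4 gives the lower bounds. Proofs are in Appendix A.

## 2 Lower Isometry of Unit-Modulus Measurements

This section shows that $\mathcal A$ controls the off-diagonal part without help from the diagonal.

### 2.1 Limitations of Nuclear Norm Minimization

For every unit-modulus vector $u$,

$$u^HXu=\operatorname{tr}X+u^HX_ou. \tag{5}$$

Thus the measurements depend only on $(X_o,\operatorname{tr}X)$.

Nuclear norm minimization does not reliably recover even this pair. Take $X=e_1e_1^H$, no noise and $m<n(n-1)/2$. Counting dimensions gives a nonzero real symmetric $H$ with zero diagonal and $\mathcal A(H)=0$. For small $t>0$, the matrix $I_n/n+tH$ fits the data and has nuclear norm one. Every diagonal matrix that fits the data has nuclear norm at least one. Hence some minimizer has the wrong off-diagonal part.

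### 2.2 An Auxiliary Operator and the Role of $c_u$

When $c_u$ is close to one, the measurements respond weakly to skew-symmetric matrices. We account for this with

$$\mathcal W(M)=\frac{M+M^T}{2}+\sqrt\gamma\,\frac{M-M^T}{2},\qquad \nu(M)=\big(|\operatorname{tr}M|^2+\|\mathcal W(M_o)\|_F^2\big)^{1/2}.$$

The map $\mathcal W$ fixes diagonal matrices, commutes with $M\mapsto M_o$ and at most doubles the rank. Writing $\mathcal W$ and $\mathcal W^{-1}$ as combinations of $M$ and $M^T$ shows that

$$\sqrt\gamma\,\|M\|\le\|\mathcal W(M)\|\le\|M\| \tag{6}$$

in both the Frobenius and the nuclear norm.

**Lemma 2.1.** *Let $u$ follow (2). Every $H\in\mathcal M$ satisfies $\mathbb E|u^HHu|^2\ge\nu(H)^2$. For every $H\in\mathbb C^{n\times n}$ and integer $k\ge2$,*

$$\mathbb E|u^HHu|^k\le\gamma^{1-k/2}\big(Ck\,\nu(H)\big)^k. \tag{7}$$

### 2.3 A Lower Isometry Bound

The next result is a robust null space property, in the spirit of Kabanava et al. [2016], whose remainder involves only the off-diagonal part.

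**Theorem 2.1.** *Let $r\ge1$ be an integer and $m\ge C_0nr/\gamma$. With probability at least $1-e^{-c_0\gamma m}$, every $H\in\mathcal M$ satisfies*

$$\nu(H)\le\frac{C_1}{\sqrt\gamma\,m}\|\mathcal A(H)\|_1+\frac{\|\mathcal W(H_o)\|_*}{12\sqrt r}. \tag{8}$$

### 2.4 The Sample Size for Uniqueness

Call an index $q$ *active* for $H$ if row $q$ or column $q$ of $H_o$ is nonzero. A matrix with many active indices is easier to detect.

**Lemma 2.2.** *In regime (i), if $H$ has $s$ active indices, then*

$$\mathbb P(u^HHu\ne0)\ge\tfrac1{72}\min\{1,\gamma s\}.$$

**Theorem 2.2.** *In regime (i), let $1\le r\le n$ and*

$$m\ge C\Big(nr+\frac{r+\log n}{\gamma}\Big). \tag{9}$$

*With probability at least $1-e^{-c\gamma m}$, any two matrices of rank at most $r$ with the same image under $\mathcal A$ have the same off-diagonal part and trace.*

For instance, when $r\ge\log n$, order $nr$ measurements suffice throughout the range $c_u\le1-1/n$.

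## 3 Exact and Stable Matrix Recovery with Minimal Diagonal Information

We first recover the off-diagonal part, and then give three ways to complete the diagonal.

### 3.1 Recovery of the Off-Diagonal Part

The matrix $X_o$ can have full rank when $X$ has rank one, so $\|M_o\|_*$ is not a natural penalty. Instead, let $T=\operatorname{Diag}(\omega,\omega^2,\dots,\omega^n)$ with $\omega=e^{2\pi\mathrm i/n}$, and define

$$\Delta_l(M)=M-T^lMT^{-l},\qquad \|M\|_\Delta=\frac1n\sum_{l=0}^{n-1}\|\Delta_l(M)\|_*.$$

Each $\Delta_l$ annihilates diagonal matrices and at most doubles the rank. It multiplies entry $(p,q)$ by $1-\omega^{l(p-q)}$, so

$$\frac1n\sum_l\Delta_l(M)=M_o,\qquad \frac1n\sum_l\|\Delta_l(M)\|_F^2=2\|M_o\|_F^2. \tag{10}$$

The $\Delta_l$ are displacement operators in the sense of Kailath et al. [1979], and the first identity in (10) appears in Bhatia et al. [1989]. We use their averaged nuclear norm as a regularizer:

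$$\tilde X\in\operatorname*{arg\,min}_{M\in\mathcal M}\ \|\mathcal W(M)\|_\Delta\quad\text{s.t.}\quad\|y-\mathcal A(M)\|_1\le\varepsilon_1. \tag{11}$$

This is a semidefinite program of polynomial size, and it does not use $r$. It depends on $M$ only through $(M_o,\operatorname{tr}M)$. Its feasible sublevel sets are compact in these variables, so a minimizer exists.

**Lemma 3.1.** *If $\|\mathcal W(X+H)\|_\Delta\le\|\mathcal W(X)\|_\Delta$, then*

$$\|\mathcal W(H_o)\|_*\le6\sqrt r\,\|\mathcal W(H_o)\|_F+4\rho_r(X). \tag{12}$$

Combining this deterministic lemma with Theorem 2.1 gives our main result.

**Theorem 3.1.** *In either regime, let $r\ge1$ and $m\ge C_0nr/\gamma$. On the event (8), which has probability at least $1-e^{-c_0\gamma m}$, the following holds for all $X\in\mathcal M$ and all $\|z\|_1\le\varepsilon_1$. For every solution $\tilde X$ of (11), the error $H=\tilde X-X$ satisfies*

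$$\|H_o\|_F+|\operatorname{tr}H|+\frac{\|H_o\|_*}{\sqrt r}\le C\,\mathcal E_r,\qquad \mathcal E_r:=\frac{\rho_r(X)}{\sqrt{\gamma r}}+\frac{\varepsilon_1}{\gamma m}. \tag{13}$$

Three consequences are immediate.

- Without noise, $X_o$ and $\operatorname{tr}X$ are recovered exactly whenever $X$ is a matrix of rank at most $r$ plus any diagonal matrix.
- If $\Phi=I_n$, then $\tilde X_o+\operatorname{Diag}(y_d)$ has error at most $C\mathcal E_r+\varepsilon_2$. This implies the guarantee (4). When $m\ge2C_0nr/\gamma^2$, using $\lceil r/\gamma\rceil$ in place of $r$ also removes $\gamma$ from the approximation term.
- In noiseless phase retrieval in regime (i), every $x$ with at least three nonzero entries is recovered up to phase, however peaky it is. Indeed, $X=xx^H$ satisfies $X_{pp}=X_{pq}X_{sp}/X_{sq}$ for distinct $p,q,s$ with $X_{sq}\ne0$.

### 3.2 Exact Recovery with $2r-1$ Diagonal Measurements

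**Theorem 3.2.** *Let $1\le r\le n$, $\kappa=\min\{2r,n\}$ and $\varepsilon_1=\varepsilon_2=0$.*

*(a) On the event of Theorem 2.1 or of Theorem 2.2, the following holds for every $\Phi$. The map $X\mapsto(y,y_d)$ is injective on the matrices in $\mathcal M$ of rank at most $r$ if and only if every $\kappa$ columns of $\begin{bmatrix}\mathbf 1^T\\ \Phi\end{bmatrix}$ are linearly independent.*

*(b) The matrix $\Phi_{lp}=p^l$, $1\le l\le\kappa-1$, has this property. With this choice, on the event (8), every such $X$ can be computed from $\tilde X$ and $y_d$ with polynomially many arithmetic operations and zero tests.*

Since $X_o$ is known, row $l$ of this $\Phi$ can be implemented by one measurement $v^HXv$ with $v_p=p^{l/2}$. So at most $2r-1$ vectors in the whole design need to have nonconstant modulus.

### 3.3 Stable Recovery with $O(r\log(en/r))$ Diagonal Measurements

Let $1\le r\le n$, and suppose that

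$$\tfrac25\|d\|_2^2\le\|\Phi d\|_2^2\le\tfrac85\|d\|_2^2\quad\text{whenever }d\text{ has at most }144r\text{ nonzero entries}. \tag{14}$$

A matrix of independent uniform signs, divided by $\sqrt{m_d}$, satisfies (14) with probability at least $1-2e^{-cm_d}$ when $m_d\ge Cr\log(en/r)$ [Foucart and Rauhut, 2013, Section 9.1]. Define

$$\hat d\in\operatorname*{arg\,min}_d\|\tilde X_o+\operatorname{Diag}(d)\|_*\quad\text{s.t.}\quad\|y_d-\Phi d\|_2\le\varepsilon_2. \tag{15}$$

**Theorem 3.3.** *Assume (8) and (14). For all $X\in\mathcal M$ and all admissible noise, $\hat X=\tilde X_o+\operatorname{Diag}(\hat d)$ satisfies*

$$\|\hat X-X\|_F\le C\Big(\frac{\tau_r(X)}{\sqrt{\gamma r}}+\frac{\varepsilon_1}{\gamma m}\Big)+8\varepsilon_2.$$

### 3.4 Stable Recovery without Diagonal Measurements

Let $P$ and $Q$ be the orthogonal projections onto the ranges of $L$ and $L^H$. The *coherence* of $L$ is

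$$\mu(L)=\max_p\max\{P_{pp},Q_{pp}\}\in[0,1].$$

Given a matrix $B$ with zero diagonal, set

$$F=\begin{bmatrix}B\\ I_n\end{bmatrix},\qquad \Gamma(d,s)=\begin{bmatrix}I_n&\operatorname{Diag}(d)\\ \operatorname{Diag}(\bar d)&\operatorname{Diag}(s)\end{bmatrix}.$$

For a $2n\times2n$ matrix $G$, let $G_{[p]}$ be its principal submatrix on $\{p,n+p\}$. Over Hermitian $G$, $d\in\mathbb C^n$ and $s\in\mathbb R^n$, solve

$$\min\ \operatorname{tr}(F^HGF)\quad\text{s.t.}\quad 0\preceq G\preceq\Gamma(d,s),\qquad G_{[p]}\succeq\tfrac12\Gamma(d,s)_{[p]}\ \text{ for all }p. \tag{16}$$

This is a small moment relaxation [Lasserre, 2001] of the search for a diagonal and an incoherent column space. Its design follows the principle of turning an identifiability proof into an algorithm [Barak and Steurer, 2014].

**Lemma 3.2.** *Program (16) has a minimizer. For every minimizer $(\hat G,\hat d,\hat s)$ and every $L$ with $\mu(L)<1/2$,*

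$$\|B+\operatorname{Diag}(\hat d)-L\|_F\le\frac{3\|B-L_o\|_F}{\sqrt{1-2\mu(L)}}.$$

**Theorem 3.4.** *Assume (8). Solve (16) with $B=\tilde X_o$, and put $\hat X=\tilde X_o+\operatorname{Diag}(\hat d)$. For all $X\in\mathcal M$ and all admissible noise,*

$$\|\hat X-X\|_F\le C\inf_{\mu(L)<1/2}\frac{\|X-L\|_F+\mathcal E_r}{\sqrt{1-2\mu(L)}}. \tag{17}$$

Thus every $X\in\mathcal M$ of rank at most $r$ and coherence below $1/2$ is recovered exactly from noiseless $y$ alone. More generally, a best rank-$2r$ approximation $L$ obeys $\|X-L\|_F\le\tau_r(X)/\sqrt r$. Hence (4) holds with $m_d=0$ whenever its coherence stays below a constant smaller than $1/2$.

For $X=xx^H$, the condition reads $\|x\|_\infty<\|x\|_2/\sqrt2$. For unit-modulus designs, this replaces the constant $1/81$ of Krahmer and Stöger [2020] by $1/\sqrt2$.

## 4 Optimality

The first lower bounds hold even when the entire diagonal is known.

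**Proposition 4.1.** *In regime (i), let $1\le r\le n$. Let each entry be uniform on $\{\pm1\}$ with probability $1-\gamma/2$ and uniform on $\{\pm\mathrm i\}$ otherwise, so that $c_u=1-\gamma$. Call $\mathcal A$ ambiguous if two distinct matrices of rank at most $r$ have the same measurements and the same diagonal.*

*(a) If $m<\max\{r(n-1),\frac{r-1}{2\gamma},\frac{\log n}{2\gamma}\}$, then $\mathcal A$ is ambiguous with probability at least $1/6$.*

*(b) For every $m$, it is ambiguous with probability at least $e^{-2\gamma m}$.*

*(c) With probability at least $1/2$, every estimator has off-diagonal Frobenius error at least $\varepsilon_1/(3\gamma m)$ for some matrix of rank at most one and some admissible noise.*

Part (a) matches (9). It also rules out any sample size $Cnr/\gamma^\alpha$ with $\alpha<1$. Parts (b) and (c) match the failure exponent and the noise term of Theorem 3.1.

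The remaining bounds hold for any number of arbitrary unit-modulus vectors.

**Proposition 4.2.** *Let $1\le r\le n$.*

*(a) Adding fewer than $\min\{2r,n\}-1$ fixed linear functionals of $X$ to $\mathcal A$ never gives an injective map on the matrices in $\mathcal M$ of rank at most $r$.*

*(b) If an estimator based on noiseless $(y,y_d)$ achieves $\|\hat X-X\|_F\le K\tau_r(X)/\sqrt r$ on $\mathcal M$, then $m_d+1\ge c_K\,r\log(en/r)$, where $c_K>0$ depends only on $K$.*

**Proposition 4.3.** *Let $n\ge3$ and $m_d=0$. There are two distinct rank-one matrices in $\mathbb S_C^n$ of coherence $1/2$ with identical measurements. For $1/3\le\mu<1/2$, every estimator has Frobenius error at least*

$$\frac{\varepsilon_1}{5m\sqrt{1-2\mu}}$$

*for some rank-one matrix in $\mathbb S_C^n$ of coherence $\mu$ and some admissible noise.*

Both the threshold and the rate of blow-up in (17) are therefore optimal.

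## 5 Conclusion

Order $nr$ unit-modulus measurements reveal everything about a low-rank matrix that any number of them could reveal, and a convex program extracts it stably. For arbitrary rank-$r$ targets, the remaining cost is that of recovering an $r$-sparse vector whose sum is known. Below coherence $1/2$ there is no remaining cost.

## A Proofs of the Main Results

### A.1 Proof of Lemma 2.1

We refine the decoupling estimate of Zhou and Zhang [2026, Lemma B.3] so that it retains a variance factor.

**Lemma A.1.** *Let $(a_p,b_p)$, $1\le p\le n$, be independent pairs of centered complex random variables with $|a_p|,|b_p|\le1$ and $\mathbb E|b_p|^2\le\beta$. If $G$ has zero diagonal and $k\ge2$, then*

$$\mathbb E|a^TGb|^k\le\beta\,(Ck\|G\|_F)^k.$$

*Proof.* For independent centered scalars $\xi_q$ and fixed vectors $g_q$, symmetrization and the Khintchine–Kahane inequality give

$$\mathbb E\Big\|\sum_q\xi_qg_q\Big\|_2^k\le(C\sqrt k)^k\,\mathbb E\Big(\sum_q|\xi_q|^2\|g_q\|_2^2\Big)^{k/2}. \tag{18}$$

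For a uniformly random subset $J\subseteq\{1,\dots,n\}$, we have $a^TGb=4\,\mathbb E_J[a_J^TG_{J,J^c}b_{J^c}]$. By Jensen's inequality, it suffices to treat a fixed $J$.

Let $g_q$ be the columns of $G_{J,J^c}$. The vectors $a_J$ and $b_{J^c}$ are independent, so applying (18) to each in turn gives

$$\mathbb E|a_J^TG_{J,J^c}b_{J^c}|^k\le(Ck)^k\,\mathbb E\Big(\sum_{q\notin J}|b_q|^2\|g_q\|_2^2\Big)^{k/2}.$$

The last sum is at most $\|G\|_F^2$ and has mean at most $\beta\|G\|_F^2$. Its moment of order $k/2$ is therefore at most $\beta\|G\|_F^k$. ∎

*Proof of Lemma 2.1.* Write $H_o=S+K$ with $S^T=S$ and $K^T=-K$. Then

$$\nu(H)^2=|\operatorname{tr}H|^2+\|S\|_F^2+\gamma\|K\|_F^2.$$

In the expansion of the second moment, an off-diagonal entry $(p,q)$ pairs only with $(p,q)$ and $(q,p)$. Hence

$$\begin{aligned}\mathbb E|u^HHu|^2&=|\operatorname{tr}H|^2+\|H_o\|_F^2+c_u^2\sum_{p\ne q}H_{pq}\overline{H_{qp}}\\&=|\operatorname{tr}H|^2+(1+c_u^2)\|S\|_F^2+(1-c_u^2)\|K\|_F^2.\end{aligned}$$

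The lower bound follows, since $1-c_u^2\ge\gamma$ in regime (i) and $K=0$ for $H\in\mathcal M$ in regime (ii).

For (7), multiply $u$ by a fixed phase so that $\mathbb Eu_p^2=c_u$. This does not change $u^HHu$. Write $u=a+\mathrm ib$ with $a,b$ real. Then $\mathbb Eb_p^2=(1-c_u)/2\le\gamma$ and $u^HKu=2\mathrm i\,a^TKb$. Lemma A.1, applied to $(\bar u,u)$ and to $(a,b)$, gives

$$\mathbb E|u^HSu|^k\le(Ck\|S\|_F)^k,\qquad \mathbb E|u^HKu|^k\le\gamma(Ck\|K\|_F)^k.$$

Now use (5), together with $|\operatorname{tr}H|,\|S\|_F\le\nu(H)$ and $\|K\|_F\le\nu(H)/\sqrt\gamma$. ∎

### A.2 Proof of Theorem 2.1

The argument is a truncated form of the small-ball method [Koltchinskii and Mendelson, 2015]. Put $Z_j(H)=u_j^HHu_j$ and

$$\mathcal T=\{H\in\mathcal M:\nu(H)=1,\ \|\mathcal W(H_o)\|_*\le12\sqrt r\}.$$

Inequality (8) is trivial if $\nu(H)=0$ or $H/\nu(H)\notin\mathcal T$. It therefore suffices to prove $\|\mathcal A(H)\|_1\ge c\sqrt\gamma\,m$ on $\mathcal T$.

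**Step 1: the truncated mean.** By Lemma 2.1, $\mathbb E|Z_j|^2\ge1$ and $\mathbb E|Z_j|^4\le C_2/\gamma$ on $\mathcal T$. Set

$$\ell=\sqrt{2C_2/\gamma},\qquad\psi(z)=\min\{|\operatorname{Re}z|,\ell\}+\min\{|\operatorname{Im}z|,\ell\}.$$

For every $z\in\mathbb C$,

$$\sqrt2|z|\ge\psi(z)\ge\min\{|z|,\ell\}\ge\frac{|z|^2}{\ell}-\frac{|z|^4}{\ell^3}.$$

Thus $\mathbb E\psi(Z_j(H))\ge1/(2\ell)$ on $\mathcal T$.

**Step 2: the Rademacher average.** With independent signs $\epsilon_j$, define the linear functional

$$\Lambda(G)=\sum_j\epsilon_jZ_j\big(\mathcal W^{-1}(G_o)\big),\qquad G\in\mathbb C^{n\times n}.$$

Let $\|\Lambda\|=\sup|\Lambda(xv^H)|$ over unit vectors $x,v$. The singular value decomposition gives $|\Lambda(G)|\le\|\Lambda\|\,\|G\|_*$.

For $G=xv^H$, we have $\nu(\mathcal W^{-1}(G_o))\le1$. By (7), the centered summands have $k$th absolute moments at most $k!\,C^k\gamma^{1-k/2}$. Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10], applied to real and imaginary parts, yields

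$$\mathbb P\Big(|\Lambda(xv^H)|>C\big(\sqrt{mt}+t/\sqrt\gamma\big)\Big)\le4e^{-t}.$$

The complex unit sphere has a $1/4$-net of size at most $9^{2n}$, and $\|\Lambda\|$ is at most twice the maximum over pairs of net points. A union bound and integration give

$$\mathbb E\|\Lambda\|\le C(\sqrt{mn}+n/\sqrt\gamma)\le 2C\sqrt{mn},$$

because $m\ge n/\gamma$. Since $\sum_j\epsilon_jZ_j(H)=\operatorname{tr}H\sum_j\epsilon_j+\Lambda(\mathcal W(H_o))$, we obtain

$$\mathbb E\sup_{H\in\mathcal T}\Big|\sum_j\epsilon_jZ_j(H)\Big|\le C\sqrt{mnr}. \tag{19}$$

**Step 3: concentration.** Let

$$Y=\sup_{H\in\mathcal T}\Big|\sum_j\big(\psi(Z_j(H))-\mathbb E\psi(Z_j(H))\big)\Big|.$$

The function $t\mapsto\min\{|t|,\ell\}$ is 1-Lipschitz and vanishes at zero. Symmetrization, the contraction principle [Ledoux and Talagrand, 1991, Theorem 4.12] and (19) give $\mathbb EY\le C\sqrt{mnr}$.

For centered i.i.d. summands bounded by $b$ and of variance at most $\sigma^2$, Bousquet's inequality [Boucheron et al., 2013, Theorem 12.5] implies

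$$\mathbb P\big(Y>2\mathbb EY+C(\sigma\sqrt{mt}+bt)\big)\le e^{-t}.$$

Here $b=2\ell$, and $\sigma\le C$ by (7). Take $t=c_0\gamma m$. With probability at least $1-e^{-c_0\gamma m}$,

$$Y\le C\big(C_0^{-1/2}+\sqrt{c_0}+c_0\big)\sqrt\gamma\,m\le\frac m{4\ell},$$

provided $C_0$ is large and $c_0$ is small. Step 1 then gives $\sqrt2\|\mathcal A(H)\|_1\ge m/(4\ell)$ throughout $\mathcal T$. ∎

### A.3 Proof of Lemma 2.2 and Theorem 2.2

*Proof of Lemma 2.2.* We may assume $s>0$. Let $\lambda$ be the law of an entry $u_p$. For points $z,z'$ on the unit circle,

$$|\mathbb E(u_p-z)|=1,\qquad |\mathbb E(u_p-z)(u_p-z')|=|\mathbb Eu_p^2+zz'|\ge\gamma.$$

Each factor has modulus at most two. So every atom of $\lambda$ has mass at most $1/2$, and the complement of any two points has mass at least $\eta:=\gamma/4$.

Reduce to $\eta$ the mass of every atom heavier than $\eta$. The remaining measure has total mass at least $3\eta$. This is clear if no atoms, or at least three, were reduced. If one was reduced, the mass is at least $\eta+1/2$. If two were reduced, it is at least $2\eta+\eta$.

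Normalizing gives a law $\lambda_1$ with atoms of mass at most $1/3$ and with $3\eta\lambda_1\le\lambda$. Put $\theta=\frac16\min\{\gamma,1/s\}\le3\eta$ and write $\lambda=\theta\lambda_1+(1-\theta)\lambda_0$. We generate $u$ by marking each coordinate independently with probability $\theta$, drawing marked coordinates from $\lambda_1$ and the others from $\lambda_0$.

For an active index $q$, write

$$u^HHu=\alpha_qu_q+\beta_q\bar u_q+\zeta_q,\qquad \alpha_q=\sum_{p\ne q}H_{pq}\bar u_p,\quad\beta_q=\sum_{p\ne q}H_{qp}u_p,$$

where $\zeta_q$ also does not depend on $u_q$. One of the two linear forms is nontrivial. Since atoms have mass at most $1/2$, we have $(\alpha_q,\beta_q)\ne(0,0)$ with probability at least $1/2$. In that case, $u^HHu=0$ forces $u_q$ to be one of at most two roots of $\alpha_qz^2+\zeta_qz+\beta_q$.

Let $E_q$ be the event that $q$ is marked and $u^HHu\ne0$. We have shown $\mathbb P(E_q)\ge\theta/6$. Also $\mathbb P(E_q\cap E_{q'})\le\theta^2$ for $q\ne q'$. Bonferroni's inequality gives

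$$\mathbb P(u^HHu\ne0)\ge\frac{s\theta}6-\frac{s^2\theta^2}2\ge\frac{s\theta}{12}=\frac{\min\{1,\gamma s\}}{72}.\qquad∎$$

*Proof of Theorem 2.2.* By (5), it suffices to show that every $H\in\ker\mathcal A$ of rank at most $2r$ is diagonal. We count components by degree, as in the hitting-set argument of Heintz and Schnorr [1980].

We use Bézout's inequality in the following form [Heintz, 1983]. Suppose a polynomial $f$ of degree at most two does not vanish identically on an irreducible complex affine variety $\mathcal V$. Then the components of $\mathcal V\cap\{f=0\}$ have dimension $\dim\mathcal V-1$, and their degrees sum to at most $2\deg\mathcal V$.

Fix a set $J$ of size $s\ge2$, and put $\pi_s=\min\{1,\gamma s\}/72$. If $H$ has rank at most $2r$ and active set $J$, then

$$u_j^HHu_j=f_j(\zeta,U,V):=\zeta+(u_j)_J^HUV^T(u_j)_J$$

for some $\zeta\in\mathbb C$ and $U,V\in\mathbb C^{s\times2r}$ with $UV^T=H_{JJ}$. Each $f_j$ is a polynomial of degree at most two on $\mathbb C^{4rs+1}$. Call a point *bad* if all $s$ indices are active for $UV^T$. The constant $\zeta$ can be absorbed into the diagonal, so Lemma 2.2 shows that $f_j$ is nonzero at any fixed bad point with probability at least $\pi_s$.

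Start with a list consisting of the variety $\mathbb C^{4rs+1}$. At step $j$, keep each listed variety on which $f_j$ vanishes identically. Replace every other listed variety $\mathcal V$ by the components of $\mathcal V\cap\{f_j=0\}$ that contain a bad point. The list then covers all bad common zeros of $f_1,\dots,f_j$.

Give $\mathcal V$ the weight $4^{\dim\mathcal V}\deg\mathcal V$. By Bézout's inequality, its replacements have at most half of its weight in total. Each listed variety contains a bad point, so, conditionally on the past, it is replaced with probability at least $\pi_s$. The expected total weight after $m$ steps is therefore at most

$$4^{4rs+1}(1-\pi_s/2)^m\le e^{7rs-m\pi_s/2}.$$

A nonempty list has weight at least one, so this also bounds the probability of a bad common zero.

We have $\log\binom ns\le\min\{n,s\log n\}$. Treating $\gamma s\ge1$ and $\gamma s<1$ separately, (9) with a large constant implies $m\pi_s/4\ge\log\binom ns+8rs$. Summing over $J$ bounds the failure probability by

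$$\sum_{s=2}^ne^{-rs-m\pi_s/4}\le e^{-\gamma m/288}.\qquad∎$$

### A.4 Proof of Lemma 3.1 and Theorem 3.1

The inequality of Mirsky [1960] states that $\|A+B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$. Bound the terms below by $\sigma_i(A)-\sigma_i(B)$ for $i\le k$, and by its negative for $i>k$. This gives the standard consequence

$$\|A+B\|_*-\|A\|_*\ge\|B\|_*-2\sqrt k\,\|B\|_F-2\tau_k(A). \tag{20}$$

*Proof of Lemma 3.1.* Write $X=L+D+E$ with $\operatorname{rank}L\le r$ and $D$ diagonal. Put $A_l=\Delta_l(\mathcal W(X))$ and $B_l=\Delta_l(\mathcal W(H))$. Then

$$A_l=\Delta_l(\mathcal W(L))+\Delta_l(\mathcal W(E)).$$

The first term has rank at most $4r$, and the second has nuclear norm at most $2\|E\|_*$. So $\tau_{4r}(A_l)\le2\|E\|_*$. Apply (20) with $k=4r$, average over $l$ and use the hypothesis:

$$\frac1n\sum_l\|B_l\|_*\le\frac{4\sqrt r}{n}\sum_l\|B_l\|_F+4\|E\|_*.$$

By (10), the left side is at least $\|\mathcal W(H_o)\|_*$. By (10) and Cauchy–Schwarz, the average of $\|B_l\|_F$ is at most $\sqrt2\|\mathcal W(H_o)\|_F$. Since $4\sqrt2<6$, taking the infimum over decompositions proves (12). ∎

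*Proof of Theorem 3.1.* Both $X$ and $\tilde X$ are feasible. Hence $\|\mathcal A(H)\|_1\le2\varepsilon_1$, and Lemma 3.1 applies. Substituting (12) into (8) gives

$$\nu(H)\le\frac{2C_1\varepsilon_1}{\sqrt\gamma\,m}+\frac{\nu(H)}2+\frac{\rho_r(X)}{3\sqrt r}.$$

Thus $\nu(H)\le C\sqrt\gamma\,\mathcal E_r$. Returning to (12), we get $\|\mathcal W(H_o)\|_*\le C\sqrt{\gamma r}\,\mathcal E_r$. Now (6) yields (13). ∎

### A.5 Proof of Theorem 3.2

**(a)** By Theorem 3.1 or Theorem 2.2, two matrices in $\mathcal M$ of rank at most $r$ with the same $y$ differ by a traceless diagonal matrix. That matrix has rank at most $2r$, hence at most $\kappa$ nonzero entries. If $y_d$ also agrees, the column condition forces it to vanish.

Conversely, a dependence among $\kappa$ columns gives a nonzero $d$ with at most $2r$ nonzero entries, $\mathbf 1^Td=0$ and $\Phi d=0$. Write $d=d'-d''$ with both vectors $r$-sparse. Then $\operatorname{Diag}(d')$ and $\operatorname{Diag}(d'')$ give the same data.

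**(b)** The stacked matrix is a Vandermonde matrix with distinct nodes, so it satisfies the column condition. By Theorem 3.1, we know $X_o$ and the moments $\sum_pp^lX_{pp}$ for $0\le l<\kappa$. If $\kappa=n$, we solve for the diagonal directly. Assume $\kappa=2r$.

We combine elimination on off-diagonal blocks, familiar from factor analysis [Anderson and Rubin, 1956], with Prony's method for a partly known support. Forbes and Shpilka [2012] use the latter in a different low-rank recovery scheme.

Maintain disjoint sets $J_1,J_2$ of equal size $h$, initially empty, with $X_{J_1J_2}$ invertible. Let $R$ be the complement of $J_1\cup J_2$, and form

$$\Sigma=X_{RR}-X_{RJ_2}X_{J_1J_2}^{-1}X_{J_1R}.$$

The subtracted matrix and the off-diagonal entries of $\Sigma$ are computable from $X_o$. If $\Sigma_{pq}\ne0$ for some $p\ne q$, add $p$ to $J_1$ and $q$ to $J_2$. The enlarged block is invertible by the Schur determinant formula.

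The process stops with $h\le r$. At that point $\Sigma$ is diagonal. It is a Schur complement in a submatrix of $X$, so it has rank at most $r-h$.

Let $g$ be the diagonal of the subtracted matrix, extended by zero outside $R$, and put $w=\operatorname{diag}(X)-g$. Then $w$ has at most $r-h$ nonzero entries in $R$, and its moments of orders $0,\dots,2r-1$ are known.

Set $\chi(t)=\prod_{p\in J_1\cup J_2}(t-p)$. Find a nonzero polynomial $f$ of degree at most $r-h$ such that

$$\sum_pp^lf(p)\chi(p)w_p=0,\qquad0\le l<r-h.$$

This homogeneous system has more unknowns than equations, and it involves only known moments. The vector $(f(p)\chi(p)w_p)_p$ is $(r-h)$-sparse and its first $r-h$ moments vanish, so it is zero.

Hence $w$ is supported on the zeros of $f\chi$ in $\{1,\dots,n\}$, a known set of size at most $r+h\le2r$. A Vandermonde system now gives $w$, and thus $X$. ∎

### A.6 Proof of Theorem 3.3

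Let $h=\hat d-\operatorname{diag}(X)$, so that $\|\Phi h\|_2\le2\varepsilon_2$. Split $h$ into blocks $h_0,h_1,\dots$ of $144r$ coordinates in order of decreasing modulus, the last block possibly being shorter. Then $\sum_{j\ge1}\|h_j\|_2\le\|h\|_1/(12\sqrt r)$. By (14),

$$\|h_0\|_2\le2\|\Phi h\|_2+2\sum_{j\ge1}\|h_j\|_2.$$

Therefore

$$\|h\|_2\le4\varepsilon_2+\frac{\|h\|_1}{4\sqrt r}. \tag{21}$$

Put $N=\tilde X_o-X_o$. Since $\operatorname{diag}(X)$ is feasible in (15), we have $\|X+N+\operatorname{Diag}(h)\|_*\le\|X+N\|_*$. Inequality (20) gives

$$\|h\|_1\le2\sqrt r\,\|h\|_2+2\tau_r(X)+2\|N\|_*.$$

Together with (21), this yields $\|h\|_2\le8\varepsilon_2+(\tau_r(X)+\|N\|_*)/\sqrt r$. Finally, $\|\hat X-X\|_F\le\|N\|_F+\|h\|_2$, and (13) bounds both norms of $N$. ∎

### A.7 Proof of Lemma 3.2 and Theorem 3.4

*Proof of Lemma 3.2.* Fix $L$ with $\mu=\mu(L)<1/2$ and projections $P,Q$. Put $d^0=\operatorname{diag}(L)$, $D_0=\operatorname{Diag}(d^0)$ and $N=B-L_o$, so that $B+D_0=L+N$.

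**Step 1: a feasible point.** Let

$$R=[\,I_n\ \ D_0\,],\qquad G_0=R^H(I_n-P)R,\qquad s^0_p=|d^0_p|^2.$$

Then $0\preceq G_0\preceq R^HR=\Gamma(d^0,s^0)$. Columns $p$ and $n+p$ of $R$ are multiples of $e_p$, so

$$(G_0)_{[p]}=(1-P_{pp})\,\Gamma(d^0,s^0)_{[p]}\succeq\tfrac12\Gamma(d^0,s^0)_{[p]}.$$

This point is feasible, with objective value $\|(I_n-P)(L+N)\|_F^2\le\|N\|_F^2$.

**Step 2: an inequality for every feasible point.** Let $(G,d,s)$ be feasible with objective value $v$, and put $Z=\begin{bmatrix}-D_0\\ I_n\end{bmatrix}$. Direct multiplication gives

$$Z^H\Gamma(d,s)Z=\operatorname{Diag}(t),\qquad t_p=s_p-|d_p|^2+|d_p-d_p^0|^2\ge|d_p-d_p^0|^2,$$

where the inequality uses $\Gamma(d,s)\succeq0$.

Column $p$ of $Z$ is supported on $\{p,n+p\}$, so the block constraints give $(Z^HGZ)_{pp}\ge t_p/2$. Also $Z^HGZ\preceq\operatorname{Diag}(t)$. Hence

$$\|G^{1/2}Z(I_n-Q)\|_F^2=\operatorname{tr}(Z^HGZ)-\operatorname{tr}(QZ^HGZ)\ge\sum_p\Big(\frac12-Q_{pp}\Big)t_p.$$

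On the other hand, $L(I_n-Q)=0$ implies

$$Z(I_n-Q)=\Big(F-\begin{bmatrix}N\\0\end{bmatrix}\Big)(I_n-Q).$$

The upper left block of $G$ is at most $I_n$, so $\|G^{1/2}Z(I_n-Q)\|_F\le\sqrt v+\|N\|_F$. Combining the two bounds gives

$$\Big(\frac12-\mu\Big)\sum_pt_p\le\big(\sqrt v+\|N\|_F\big)^2. \tag{22}$$

**Step 3: conclusion.** For $L=0$, Step 1 shows that (16) is feasible, and (22) bounds $\sum_ps_p$ on each sublevel set. This also bounds $d$ and $G$, so a minimizer exists.

For general $L$, a minimizer has $v\le\|N\|_F^2$ by Step 1. Then (22) gives $\|\hat d-d^0\|_2^2\le8\|N\|_F^2/(1-2\mu)$. Adding the squared off-diagonal error $\|N\|_F^2$ proves the lemma. ∎

*Proof of Theorem 3.4.* By (13), $\|\tilde X_o-L_o\|_F\le C\mathcal E_r+\|X-L\|_F$. Apply Lemma 3.2 and the triangle inequality. ∎

### A.8 Proof of Propositions 4.1–4.3

*Proof of Proposition 4.1.* (a) We treat the three terms in turn.

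The matrices with zero diagonal supported on the first $r$ rows form a space of dimension $r(n-1)$. If $m<r(n-1)$, this space contains a nonzero element of $\ker\mathcal A$.

The skew-symmetric matrices supported on the first $r$ rows and columns form a space of dimension $r(r-1)/2$. Measurement $j$ annihilates this space unless one of $u_{j,1},\dots,u_{j,r}$ is imaginary. The expected number of such $j$ is at most $m\gamma r/2$. If $m<(r-1)/(2\gamma)$, Markov's inequality shows that their number is below $r(r-1)/2$ with probability at least $1/2$. The space then meets $\ker\mathcal A$ nontrivially.

If $m<(\log n)/(2\gamma)$, each coordinate is real in all $m$ vectors with probability $(1-\gamma/2)^m\ge e^{-\gamma m}\ge n^{-1/2}$, independently of the other coordinates. Take two disjoint groups of $\lfloor n/2\rfloor$ coordinates. Both contain such a coordinate with probability at least $(1-e^{-1/\sqrt3})^2>1/6$. For two such coordinates $p,q$, the matrices $e_pe_q^T$ and $e_qe_p^T$ give the same data.

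(b) Coordinates $1$ and $2$ are real in all vectors with probability $(1-\gamma/2)^{2m}\ge e^{-2\gamma m}$.

(c) Let $X_1=e_1e_2^T$ and $X_2=e_2e_1^T$. Since $\mathbb E\|\mathcal A(X_1-X_2)\|_1\le2\gamma m$, this norm is at most $4\gamma m$ with probability at least $1/2$. On that event, put $t=\varepsilon_1/(2\gamma m)$. The observation $y=t\mathcal A(X_1+X_2)/2$ is admissible for both $tX_1$ and $tX_2$. Any estimate has off-diagonal error at least $t/\sqrt2\ge\varepsilon_1/(3\gamma m)$ for one of them. ∎

*Proof of Proposition 4.2.* (a) Put $\kappa=\min\{2r,n\}$. The trace and the additional functionals impose fewer than $\kappa$ conditions. They therefore annihilate a nonzero diagonal matrix supported on the first $\kappa$ coordinates. Write it as a difference of two diagonal matrices of rank at most $r$, and use (5).

(b) We use the following bound [Foucart and Rauhut, 2013, Section 11.1]. Suppose a decoder based on $k$ fixed linear measurements recovers every $d\in\mathbb C^n$ with $\ell_2$ error at most $K/\sqrt r$ times its best $r$-term $\ell_1$ error. Then $k\ge c_Kr\log(en/r)$.

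For $X=\operatorname{Diag}(d)$, the data are determined by $\mathbf 1^Td$ and $\Phi d$, and $\tau_r(X)$ is the best $r$-term $\ell_1$ error of $d$. So $\operatorname{diag}(\hat X)$ is such a decoder, with $k=m_d+1$. ∎

*Proof of Proposition 4.3.* For $1/3\le\mu\le1/2$, let $X_\pm=x_\pm x_\pm^T$, where

$$x_\pm=\big(\sqrt\mu\,e^{\pm\mathrm i\pi/4},\ \sqrt\mu\,e^{\mp\mathrm i\pi/4},\ \sqrt{1-2\mu},\ 0,\dots,0\big)^T.$$

Both matrices have coherence $\mu$. Their difference has diagonal $(2\mathrm i\mu,-2\mathrm i\mu,0,\dots,0)$. It has at most four nonzero off-diagonal entries, each of modulus $\sqrt{2\mu(1-2\mu)}$. By (5),

$$\|\mathcal A(X_+-X_-)\|_1\le4m\sqrt{1-2\mu},\qquad\|X_+-X_-\|_F\ge\frac{2\sqrt2}3.$$

At $\mu=1/2$ the measurements coincide. For $\mu<1/2$, put $t=\varepsilon_1/(2m\sqrt{1-2\mu})$. The observation $y=t\mathcal A(X_++X_-)/2$ is admissible for both $tX_+$ and $tX_-$. Any estimate is at distance at least $t\sqrt2/3$ from one of them, and $\sqrt2/6>1/5$. ∎

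## B Limitations

Theorem 2.2 concerns uniqueness only. We do not know whether efficient, stable recovery is possible at the sample size (9) when $\gamma$ is small; our convex guarantee uses order $nr/\gamma$ measurements. Program (11) requires $\gamma$ and $\varepsilon_1$ as inputs, and its $n-1$ nuclear norm terms make it more expensive than nuclear norm minimization. The decoder in Theorem 3.2 assumes exact arithmetic, so Theorems 3.3 and 3.4 are the ones to use with noisy data. We have not run numerical experiments.
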